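# The exact smoothness of implicit gradients under variational inequality constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit gradient of a strongly monotone variational inequality jumps when the active set changes, and this can happen exponentially often along one segment of parameters. We determine exactly how much smoothness survives, uniformly in the dimension. If the projection step of a complementarity problem has contraction factor $q$, then the implicit gradient has $\alpha$ square-integrable derivatives for every $\alpha<\alpha_*=\frac1\pi\arccos q$, and no dimension-free bound holds at $\alpha_*$. We also find the exact threshold for nonlinear moving constraints with linearly independent gradients. Strict complementarity is not assumed. The proof rests on a sharp inequality: the map $u\mapsto\max(u,0)$ has norm $1/\cos\pi\alpha$ on the homogeneous Sobolev space of order $1+\alpha$. As a consequence, the worst-case root-mean-square convergence factor of iterative differentiation on complementarity problems is exactly $q^{\alpha_*/(1+\alpha_*)}$.

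## I. Introduction

Hyperparameter tuning, learning with optimization layers, and the design of games all require the derivative of a constrained equilibrium with respect to a parameter. Kaushik and Jin [1] compute this implicit gradient by iterative differentiation (ITD) of a projection method. Following the smooth bilevel theory [2], [3], they bound its error after $T$ steps by $O(Tq^T)$, where $q$ is the contraction factor. Their analysis assumes that the projection step has Lipschitz continuous Jacobians.

That assumption excludes the usual changes of active set. Consider the scalar iteration
$$y_{j+1}=\max(qy_j+x,0),\qquad y_0=1 .$$
For every $T$ there is an $x<0$ at which $dy_T/dx\ge1$, although the derivative of the fixed point is $0$. Assuming strict complementarity at every parameter does not resolve the difficulty, because together with linear independence it forces the active set to be constant [4].

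A uniform error bound must therefore average over the parameter, and it must control the combined effect of all the jumps. This leads to two questions. How smooth is the implicit gradient of a large constrained problem? At what rate does ITD converge to it? We answer both with exact exponents.

## II. Problem Formulation

We consider the problem studied in [1]:
$$\min_{x\in X} f(y^*(x),x)\quad\text{subject to}\quad y^*(x)\in \mathrm{SOL}(Y(x),F(\cdot,x)).\tag{P}$$
Here $X\subseteq\mathbb R^m$ is convex, and $Y(x)=\{y\in\mathbb R^n: g(x,y)\le0\}$ with $g=(g_1,\dots,g_p)$. The set $\mathrm{SOL}$ consists of the $y\in Y(x)$ such that $\langle F(y,x),y'-y\rangle\ge0$ for all $y'\in Y(x)$. These are the fixed points of the projection step
$$z(y,x)=\mathcal P_{Y(x)}\{y-F(y,x)/b\},\qquad b>0 .$$

Classical sensitivity theory shows that $y^*$ is Lipschitz continuous [5]; see [6] for recent work on moving sets. For quadratic programs $y^*$ is piecewise affine, but it can have exponentially many pieces on a line [7]. For nonsmooth ITD, Bolte, Pauwels and Vaiter [8] proved asymptotic linear convergence, and Grazzi, Pontil and Salzo [9] recovered the order $Tq^T$. The bound in [9] involves the reciprocal of an identification radius, which is not bounded below in terms of the conditioning of the problem. Other works control the number of pieces, or the chance of a wrong active set, by randomly perturbing the inner problem [10], [11]. We leave the inner problem unchanged, and our results hold even for a scalar parameter.

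**Contribution.** Let $\chi\ge1$ bound the condition number of the nearly active constraint gradients, and define
$$\bar q=\frac{\chi^2(1+q)-(1-q)}{\chi^2(1+q)+(1-q)},\qquad \alpha_*=\frac{\arccos\bar q}{\pi},\qquad \vartheta_*=\frac{\alpha_*}{1+\alpha_*}.\tag{1}$$
For complementarity problems, $\chi=1$ and $\bar q=q$.

*(1)* Along every segment, the implicit gradient is bounded in the Sobolev space $H^\alpha$ for each $\alpha<\alpha_*$, independently of $m$, $n$ and $p$ (Theorem 7). For every pair $(q,\chi)$ this fails at $\alpha_*$, even for convex quadratic programs (Theorem 9).

*(2)* The root-mean-square error of ITD is $O(q^{\vartheta T})$ for each $\vartheta<\vartheta_*$, with a constant that involves no dimension and no identification radius. For complementarity problems, no $\vartheta>\vartheta_*$ is possible (Theorem 12).

*(3)* We find the norm of the positive part in Sobolev spaces of order between $1$ and $3/2$ (Theorem 5). Boundedness is due to Bourdaud and Meyer [12] and Oswald [13]. For a single sign change, the constant reduces to the classical norm of a weighted Riesz projection [14]. To our knowledge, the sharp constant for general functions is new.

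**Notation.** Norms are Euclidean norms or the induced operator norms. We write $u^+=\max(u,0)$ and $u^-=(-u)^+$ componentwise, and $v_A$ for the entries or rows of $v$ indexed by $A$. A *segment* is a path $x(t)=x^0+td\in X$, $t\in[0,1]$, with $\|d\|\le1$. Along it we write $y^*(t)$ for $y^*(x(t))$, and a prime denotes the derivative in $t$. The letter $c$ denotes positive constants that depend only on $q$, $\chi$, the bound $\Lambda$ below, and the exponent under discussion.

**Assumption 1.** The map $F$ is $C^2$, the map $g$ is $C^3$, each $g_i(x,\cdot)$ is convex, and $Y(x)\neq\emptyset$. There are $q\in(0,1)$, $1\le R\le\Lambda$ and $b\in[1/\Lambda,\Lambda]$ such that, for all $x\in X$:

(a) $\|I-\nabla_yF(y,x)/b\|\le q$ for all $y$.

(b) $\|y^*(x)\|\le R$ and $\|F(y^*(x),x)\|\le\Lambda$.

(c) For $\|y\|\le3R$, the derivatives in $(x,y)$ of $F$ of orders $1,2$ and of $g$ of orders $1,2,3$ have norm at most $\Lambda$.

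By (a), $z(\cdot,x)$ is a $q$-contraction, so $y^*(x)$ exists and is unique. The second assumption quantifies linear independence.

**Assumption 2.** There is $\chi\ge1$ such that, for all $x\in X$:

(a) If $y\in Y(x)$ and $\|y\|\le3R$, the matrix $C$ whose rows are the $\nabla_yg_i(x,y)$ with $g_i(x,y)\ge-1/\Lambda$ satisfies $\rho I\preceq CC^\top\preceq\chi^2\rho I$ for some $\rho\ge1/\Lambda$.

(b) Let $\lambda^*(x)$ be the unique Karush–Kuhn–Tucker (KKT) multiplier. The matrix $M=\nabla_yF+\sum_i\lambda_i^*\nabla^2_{yy}g_i$, evaluated at $y^*(x)$, satisfies $\|I-M/b\|\le q$.

Part (a) holds with $\chi=1$ for the orthant and for boxes with sides longer than $2/\Lambda$. Part (b) is automatic when $g$ is affine in $y$. In general it can be arranged by enlarging $b$, $q$ and $\Lambda$.

## III. Smoothness of Implicit Gradient

This section establishes the threshold $\alpha_*$. We first specify how smoothness is measured.

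**Definition 3.** Let $0<\alpha<1/2$. For a Lipschitz function $w$ from an interval $I$ to a Hilbert space, set
$$[w]_{\alpha,I}^2=\int_I\int_I\frac{\|w'(t)-w'(r)\|^2}{|t-r|^{1+2\alpha}}\,dt\,dr .$$
This is the squared $H^\alpha$ seminorm of $w'$. We abbreviate $[w]_{\alpha,\mathbb R}$ to $[w]$. Let $\mathcal W$ be the class of Lipschitz functions $w:\mathbb R\to\mathbb R^k$, for any $k$, that equal a single constant outside a bounded set and have $[w]<\infty$.

Since $\alpha<1/2$, a jump of $w'$ has finite cost. We use three standard facts.

**(F1)** If $w_k\to w$ uniformly with bounded Lipschitz constants, then $[w]_{\alpha,I}\le\liminf_k[w_k]_{\alpha,I}$. Indeed, the derivatives converge weakly in $L^2_{\rm loc}$, where the double integral is convex and lower semicontinuous.

**(F2)** Suppose $v'=Aw'$, where the matrix function $A$ is $\ell$-Lipschitz and $\|A\|\le a$. Then
$$[v]_{\alpha,I}\le a[w]_{\alpha,I}+c(a+\ell)\|w'\|_{L^2}.$$
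To see this, write $v'(t)-v'(r)=A(t)(w'(t)-w'(r))+(A(t)-A(r))w'(r)$.

**(F3)** Put $s=1+\alpha$ and
$$\langle u,v\rangle_s=\frac1{2\pi}\int|\xi|^{2s}\,\hat u(\xi)\hat v(-\xi)\,d\xi,\qquad \hat u(\xi)=\int u(t)e^{-i\xi t}dt .$$
For compactly supported real $u$, Plancherel's theorem shows that $[u]$ is a fixed multiple of $\|u\|_s$.

The next lemma transfers a Hardy inequality [15, Theorem 329] from the half-line to an interval. Loss and Sloane [16] used Möbius maps for this purpose at orders below one.

**Lemma 4.** Let $I=(a_1,a_2)$ be bounded. Put $d_I(t)=|t-a_1||t-a_2|/(a_2-a_1)$ for $t\in\mathbb R$, and $\Gamma_s=\Gamma(s+\frac12)^2$.

(a) For $u\in C_c^\infty(I)$, we have $\int_Iu^2d_I^{-2s}\le(\pi/\Gamma_s)\|u\|_s^2$.

(b) For $t\in I$, we have
$$\int_{\mathbb R\setminus I}\frac{d_I(r)^{s-1/2}}{|t-r|^{1+2s}}\,dr=\frac{\Gamma_s}{\Gamma(2s+1)}\,d_I(t)^{-s-1/2}.$$

*Proof.* The map $\psi(t)=(t-a_1)/(a_2-t)$ sends $I$ onto $(0,\infty)$. It sends the exterior of $I$ onto $(-\infty,0)$, apart from one point. Moreover,
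$$d_I=|\psi|/\psi',\qquad |\psi(t)-\psi(r)|^2=\psi'(t)\psi'(r)|t-r|^2.\tag{2}$$
The substitution $\omega=-\psi(r)$ turns the integral in (b) into
$$\psi'(t)^{s+1/2}\int_0^\infty\omega^{s-1/2}(\psi(t)+\omega)^{-1-2s}d\omega .$$
Evaluating this beta integral gives (b).

For (a), first take $v\in C_c^\infty(0,\infty)$. Let $h$ be the Riemann–Liouville integral of order $2-s$ of $v''$. Then $h$ is supported in $[0,\infty)$ and $\hat h=(i\xi)^s\hat v$. Integrating to order $s$ recovers $v$:
$$\omega^{-s}v(\omega)=\frac1{\Gamma(s)}\int_0^1(1-\theta)^{s-1}h(\theta\omega)\,d\theta .$$
Minkowski's inequality now gives
$$\|\omega^{-s}v\|_{L^2}\le\frac{\Gamma(1/2)}{\Gamma(s+1/2)}\|h\|_{L^2}=\sqrt{\pi/\Gamma_s}\,\|v\|_s.\tag{3}$$

For complex $\zeta$, define $v_\zeta\in C_c^\infty(0,\infty)$ by $v_\zeta(\psi(t))=\psi'(t)^{\zeta-1/2}u(t)$. When $-1/2<\zeta<0$, the form $\langle u,u\rangle_\zeta$ is a constant multiple of the Riesz energy $\iint u(t)u(r)|t-r|^{-1-2\zeta}$. In that range, (2) and a change of variables give
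$$\langle v_\zeta,v_\zeta\rangle_\zeta=\langle u,u\rangle_\zeta .$$
Both sides are holomorphic for $\operatorname{Re}\zeta>-1/2$, so equality also holds at $\zeta=s$. Finally, $\int v_s^2\omega^{-2s}d\omega=\int_Iu^2d_I^{-2s}$, and (3) proves (a). ∎

We can now bound the projection onto the orthant. The positivity of the interaction (4) below was observed by Musina and Nazarov [17].

**Theorem 5.** For $0<\alpha<1/2$ and $u\in\mathcal W$,
$$[u^+]\le\frac{[u]}{\cos\pi\alpha}.$$

*Proof.* Squared seminorms add over coordinates, so we may assume that $u$ is scalar.

Away from the origin, the inverse Fourier transform of $|\xi|^{2s}$ is $-\pi^{-1}\Gamma(2s+1)\sin(\pi s)|t|^{-1-2s}$. Hence, for $U,V\in C_c^\infty$ with disjoint supports,
$$\langle U,V\rangle_s=\frac{\Gamma(2s+1)\sin\pi\alpha}{\pi}\iint\frac{U(t)V(r)}{|t-r|^{1+2s}}\,dt\,dr.\tag{4}$$

Take finitely many disjoint bounded open intervals $I_j$ and nonnegative $u_j\in C_c^\infty(I_j)$. Let $U$ be the sum of some of the $u_j$, and $V$ the sum of the others. Define $D=d_{I_j}$ on $I_j$. By (4), all cross terms $\langle u_j,u_k\rangle_s$ are nonnegative. Lemma 4(a) therefore gives
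$$\int U^2D^{-2s}\le\frac\pi{\Gamma_s}\|U\|_s^2,\qquad\int V^2D^{-2s}\le\frac\pi{\Gamma_s}\|V\|_s^2.\tag{5}$$

For $r\in I_k$ and $j\ne k$,
$$D(r)\le\operatorname{dist}(r,\partial I_k)\le\operatorname{dist}(r,I_j)\le d_{I_j}(r).$$
Thus Lemma 4(b) implies, for $t\in I_j$,
$$\int_{\bigcup_{k\ne j}I_k}\Big(\frac{D(r)}{D(t)}\Big)^{s-1/2}\frac{dr}{|t-r|^{1+2s}}\le\frac{\Gamma_s}{\Gamma(2s+1)}D(t)^{-2s}.$$
Apply Cauchy–Schwarz in (4) with the weight $(D(r)/D(t))^{s-1/2}$ and its reciprocal, and then use (5). The gamma factors cancel, leaving
$$\langle U,V\rangle_s\le\sin(\pi\alpha)\,\|U\|_s\|V\|_s.\tag{6}$$

Next let $u$ be continuous, compactly supported and piecewise affine with finitely many pieces. Take the $I_j$ to be the components of $\{u\ne0\}$. Each function $|u|1_{I_j}$ is an $H^s$ limit of nonnegative functions in $C_c^\infty(I_j)$: shrink its support by a dilation and mollify. So (6) holds for $U=u^+$ and $V=u^-$. Completing the square,
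$$\|u\|_s^2\ge\|u^+\|_s^2+\|u^-\|_s^2-2\sin(\pi\alpha)\|u^+\|_s\|u^-\|_s\ge\cos^2(\pi\alpha)\|u^+\|_s^2 .$$

If $u$ is piecewise affine with a nonzero value at infinity, multiply it by $\phi(\cdot/L)$. Here $\phi\ge0$ is a compactly supported piecewise affine cutoff equal to $1$ near $0$. This changes $[u]$ and $[u^+]$ by $O(L^{1/2-s})$, which vanishes as $L\to\infty$.

Finally, approximate a general $u\in\mathcal W$ by mollification followed by linear interpolation. For a smooth function, the interpolation error on a mesh of size $h$ has seminorm $O(h^{1-\alpha})$. We obtain uniformly Lipschitz piecewise affine $u_k$ with $u_k\to u$ uniformly and $[u_k]\to[u]$. Applying (F1) to $u_k^+$ completes the proof. ∎

A contraction can absorb this loss whenever its factor is below $\cos\pi\alpha$. The same principle underlies Meyers' estimate for elliptic equations [18]. We first apply it to affine KKT systems.

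**Lemma 6.** Let $C$ and $M$ satisfy the bounds of Assumption 2, with $\|C\|\le\Lambda$, and let $0<\alpha<\alpha_*$. For each $e=(e_1,e_2)$, the system
$$My+C^\top\lambda+e_1=0,\qquad0\le\lambda\perp-Cy-e_2\ge0$$
has a unique solution $S(e)=(y,\lambda)$. There is a constant $c_1=c_1(q,\chi,\Lambda,\alpha)$ such that $S$ is $c_1$-Lipschitz and $[S\circ e]\le c_1[e]$ for all $e\in\mathcal W$.

*Proof.* Put $Z=b(1-q^2)M^{-1}$. Substituting $v=M^{-1}u$ in $\|(M-bI)v\|^2\le q^2b^2\|v\|^2$ and expanding gives $\|Z-I\|\le q$. Eliminating $y$ yields
$$0\le\lambda\perp B\lambda+\tilde e\ge0,\qquad B=CZC^\top,$$
where $\tilde e=CZe_1-b(1-q^2)e_2$.

Let $G=CC^\top$, $\ell_-=(1-q)\rho$, $\ell_+=(1+q)\chi^2\rho$ and $\ell=(\ell_++\ell_-)/2$. Write $B-\ell I=(G-\ell I)+C(Z-I)C^\top$. For unit vectors $u,v$, Cauchy–Schwarz gives
$$
\begin{aligned}
|\langle(B-\ell I)u,v\rangle|&\le\big\||G-\ell I|^{1/2}u\big\|\,\big\||G-\ell I|^{1/2}v\big\|+q\|G^{1/2}u\|\|G^{1/2}v\|\\
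&\le\big\||G-\ell I|+qG\big\|\le(\ell_+-\ell_-)/2 .
\end{aligned}
$$
Hence $\|I-B/\ell\|\le\bar q$. The map $\lambda\mapsto(\lambda-(B\lambda+\tilde e)/\ell)^+$ is thus a contraction, which proves existence, uniqueness and the Lipschitz bound.

For $e\in\mathcal W$, iterate this map pointwise from $\lambda^0=0$. The iterates are uniformly Lipschitz and converge uniformly. By Theorem 5,
$$[\lambda^{k+1}]\le\frac{\bar q\,[\lambda^k]+[\tilde e]/\ell}{\cos\pi\alpha}.$$
Since $\bar q<\cos\pi\alpha$, (F1) gives $[\lambda]\le[\tilde e]/(\ell(\cos\pi\alpha-\bar q))$. The bound on $y=-M^{-1}(C^\top\lambda+e_1)$ follows. ∎

To pass to nonlinear problems, we follow Robinson's linearization argument [5] and keep track of the seminorm.

**Theorem 7.** Let Assumptions 1 and 2 hold, and let $0<\alpha<\alpha_*$. Along every segment, the functions $y^*$, $\lambda^*$ and $g^*(t)=g(x(t),y^*(t))$ are $c$-Lipschitz, and
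$$[y^*]_{\alpha,[0,1]}+[\lambda^*]_{\alpha,[0,1]}+[g^*]_{\alpha,[0,1]}\le c .$$

*Proof.* Fix $t_0\in[0,1]$. Let $A=\{i:g_i^*(t_0)\ge-1/\Lambda\}$, and let $C,M$ be the matrices of Assumption 2 at this solution. Put $w_0=(y^*(t_0),\lambda_A^*(t_0))$. The assumptions give $\|w_0\|\le c$. For $w=(y,\lambda)$, define
$$N(t,w)=\big(F+(\nabla_yg_A)^\top\lambda-My-C^\top\lambda,\ \ g_A-Cy\big),$$
with $F$ and $g$ evaluated at $y$ and $x(t)$. The KKT system for the constraints in $A$ is then $w=S(N(t,w))$.

The first two derivatives of $N$ are bounded by $c$ when $\|w-w_0\|\le1$, and $\nabla_wN(t_0,w_0)=0$. We can therefore choose radii $0<r_0\le r_1\le1$, depending only on $q,\chi,\Lambda,\alpha$, with the following properties. For $t\in I_0=[0,1]\cap[t_0-r_0,t_0+r_0]$ and $\|w-w_0\|\le r_1$:

- $\|\nabla_wN(t,w)\|\le1/(2c_1)$;
- $g_i(x(t),y)<0$ for $i\notin A$;
- $\|S(N(t,w))-w_0\|\le r_1$.

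Thus $S(N(t,\cdot))$ is a $\frac12$-contraction of this ball. Its fixed point, with zero multipliers outside $A$, satisfies the full KKT system. By convexity and uniqueness, it equals $(y^*(t),\lambda_A^*(t))$.

Let $\phi:\mathbb R\to I_0$ be the identity on $I_0$, return to $t_0$ with slope $-1$ on either side, and equal $t_0$ elsewhere. Then $[\phi]\le c$. Define
$$w^0\equiv w_0,\qquad w^{k+1}(t)=S\big(N(\phi(t),w^k(t))\big).$$
These functions equal $w_0$ outside $[-1,2]$, and $\operatorname{Lip}(w^{k+1})\le\frac12\operatorname{Lip}(w^k)+c$. They are therefore uniformly Lipschitz. The chain rule, (F2) and Lemma 6 give
$$[w^{k+1}]\le c_1\Big(\frac{[w^k]}{2c_1}+c\Big).$$
Hence $[w^k]\le c$ for all $k$. By (F1), the claimed bounds for $y^*$ and $\lambda^*$ hold on $I_0$.

All pairs $t,r\in[0,1]$ with $|t-r|\le r_0/2$ are covered by $O(1/r_0)$ squares $I_0\times I_0$. The Lipschitz bound controls the contribution of the remaining pairs. The bound for $g^*$ follows from the chain rule and (F2). ∎

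We now construct an extremal problem. Its explicit solution comes from the classical Riemann–Hilbert method for singular integral equations [19]. Related exponents govern spatial regularity in obstacle problems with critical drift [20].

**Lemma 8.** Let $q\in(0,1)$, $\alpha=\frac1\pi\arccos q$ and $\sigma=\sin\pi\alpha$. There are skew-symmetric $n\times n$ matrices $H_n$ with $\|H_n\|\le1$, and uniformly bounded affine maps $e_n:[1,2]\to\mathbb R^n$, such that the solutions $y^n(x)$ of
$$0\le y\perp(\sigma I+qH_n)y+e_n(x)\ge0\tag{7}$$
are uniformly bounded and have the following properties.

(a) $[y^n]_{\alpha,[1,2]}\to\infty$.

(b) There are $c_2,c_3>0$, depending only on $q$, such that for every sufficiently large $N$ there are $n$ and $Q\in\mathbb R^{2N\times n}$ with $\|Q\|\le1$ and
$$\max_x\|Qy^n(x)\|_\infty\le c_2N^{-3/2-\alpha},\qquad\|(Qy^n)'\|_{L^2}\ge c_3N^{-\alpha}.$$

*Proof.* Put $\gamma=\alpha+\frac12\in(\frac12,1)$. Define $\tau>0$ by $x=\gamma(2-\gamma)\tau^2$, and let $a_-=-(2-\gamma)\tau$ and $a_+=\gamma\tau$. For $x\in[1,2]$, both points lie in $(-\pi,\pi)$. In the upper half-plane, with principal branches, set
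$$\Psi(\zeta)=(\zeta-a_-)^\gamma(\zeta-a_+)^{2-\gamma}=\zeta^2-x+O(1/|\zeta|)\quad(|\zeta|\to\infty).$$
On the real line, let $y_x=|\Psi|1_{(a_-,a_+)}$ and $\lambda_x=|\Psi|-y_x$. These functions are nonnegative and complementary, and $\Psi=\lambda_x+e^{-i\pi\gamma}y_x$.

The function $i(\Psi-\zeta^2+x)$ belongs to the Hardy space of the half-plane. Its imaginary boundary part is therefore the Hilbert transform $\mathcal H$ of its real boundary part. The real part is $qy_x$, and the imaginary part at $a\in\mathbb R$ is $\lambda_x-\sigma y_x-a^2+x$. Consequently,
$$\lambda_x=\sigma y_x+q\mathcal Hy_x+a^2-x .$$

Restrict this identity to $L^2(-\pi,\pi)$. The compression $H$ of $\mathcal H$ to this space is skew-adjoint with $\|H\|\le1$. Hence
$$B=I-\sigma(\sigma I+qH)=q(qI-\sigma H)\quad\text{satisfies}\quad\|B\|\le q.\tag{8}$$
We have $y_x=u_x^+$, where $u_x=By_x-\sigma(a^2-x)$.

Let $\Pi_n$ average over $n$ equal cells, and identify step functions isometrically with $\mathbb R^n$ using normalized cell indicators. Take $H_n=\Pi_nH\Pi_n$ and $e_n(x)=\Pi_n(a^2-x)$. Problem (7) becomes $y^n=(\Pi_nBy^n-\sigma e_n)^+$. Its solutions are uniformly bounded and uniformly Lipschitz in $x$, and
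$$(1-q)\|y^n(x)-y_x\|\le\|\Pi_nu_x-u_x\|\to0 .$$
The convergence is uniform in $x$, because $\{u_x\}$ is compact in $L^2$.

For (a), take $x<\tilde x$ and consider the layer $a_-(\tilde x)<a<a_-(x)$, whose width is comparable to $\tilde x-x$. On this layer $\partial_xy_x$ vanishes, while the corresponding derivative at $\tilde x$ is at least $c(a-a_-(\tilde x))^{\gamma-1}$. Thus
$$\|y'_{\tilde x}-y'_x\|^2\ge c(\tilde x-x)^{2\gamma-1}=c(\tilde x-x)^{2\alpha}.$$
The seminorm of $x\mapsto y_x$ is infinite, and (F1) proves (a).

For (b), write $y_x(a)=\tau^2V(a/\tau)$, where $V(a)=(a+2-\gamma)_+^\gamma(\gamma-a)_+^{2-\gamma}$. Subtracting $2^{2-\gamma}(a+2-\gamma)_+^\gamma e^{-(a+2-\gamma)}$ from $V$ leaves a $C^1$ function with integrable second derivative. Therefore
$$\hat V(\xi)=2^{2-\gamma}\Gamma(\gamma+1)e^{i(2-\gamma)\xi}(1+i\xi)^{-\gamma-1}+O(\xi^{-2}).$$
For a constant $c_0\ne0$, it follows that as $k\to\infty$, uniformly in $x$,
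$$\hat y_x(k)=c_0k^{-\gamma-1}\big(\tau^{2-\gamma}e^{i(2-\gamma)k\tau}+o(1)\big).$$
The curve $x\mapsto\hat y_x(k)$ makes at least $ck$ half-turns at a distance comparable to $k^{-\gamma-1}$ from the origin. Its length is thus at least $ck^{-\gamma}$. Once $n$ is large enough, the same size and length bounds hold for $y^n$, for all $N\le k<2N$.

Let $Q$ list the coefficients against $\pi^{-1/2}\cos ka$ and $\pi^{-1/2}\sin ka$ for these $k$. The size bound gives the first inequality in (b). The length bound and Cauchy–Schwarz give $\|(Qy^n)'\|_{L^2}^2\ge cN^{1-2\gamma}=cN^{-2\alpha}$. ∎

A merit function converts this example into a quadratic program and shows that the threshold is exact for all $q$ and $\chi$.

**Theorem 9.** For every $q\in(0,1)$ and $\chi\ge1$, there is a sequence of strongly convex quadratic programs, with fixed polyhedral constraints and a linear term affine in $x\in[1,2]$, that satisfy Assumptions 1 and 2 with a common $\Lambda$ and have $[y^*]_{\alpha_*,[1,2]}\to\infty$.

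*Proof.* Apply Lemma 8 with $\bar q$ in place of $q$, so that $\alpha=\alpha_*$. Over $w=(y,\lambda)\ge0$, minimize
$$\tfrac12\|\lambda-(\sigma I+\bar qH_n)y-e_n(x)\|^2+\sigma\langle y,\lambda\rangle .$$
This function is nonnegative on the orthant. It vanishes exactly when $y=y^n(x)$ and $\lambda$ is the slack in (7). Its Hessian has quadratic form
$$\|\lambda-\bar qH_ny\|^2+\sigma^2\|y\|^2 .$$
A singular value decomposition of $H_n$ splits the Hessian into positive definite $2\times2$ blocks with determinant $1-\bar q^2$ and trace at most $2$. Its spectrum therefore lies in $[1-\bar q,1+\bar q]$.

Divide the objective by $1-\bar q$. The resulting Hessian $P$ has spectrum in $[1,K]$, where
$$K=\frac{1+\bar q}{1-\bar q}=\chi^2\,\frac{1+q}{1-q}.$$
Choose $\theta\in[0,1)$ with $K^\theta=\chi^2$, and substitute $w=P^{-\theta/2}\xi$.

The constraints on $\xi$ have Gram matrix $P^{-\theta}$. All its principal submatrices have spectrum in $[\chi^{-2},1]$. The new Hessian $P^{1-\theta}$ has spectrum in $[1,(1+q)/(1-q)]$, so Assumption 1(a) holds with $b=1/(1-q)$. The other bounds are uniform in $n$. Since $P^{\theta/2}\succeq I$, the seminorm of the solution $\xi^*$ is at least that of $y^n$, which diverges. ∎

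The constant in Theorem 5 is consequently optimal. A smaller constant would make the proofs of Lemma 6 and Theorem 7 work at $\bar q=\cos\pi\alpha$, contradicting Theorem 9.

For a complementarity problem with a $\mu$-strongly monotone, $L$-Lipschitz map and $\kappa=L/\mu>1$, the threshold takes the following forms.

| Map $F(\cdot,x)$ | $b$ | $q$ | Exact threshold $\alpha_*$ |
|---|---|---|---|
| General | $L^2/\mu$ | $\sqrt{1-\kappa^{-2}}$ | $\frac1\pi\arcsin(1/\kappa)$ |
| Gradient | $(L+\mu)/2$ | $(\kappa-1)/(\kappa+1)$ | $\frac2\pi\arctan(1/\sqrt\kappa)$ |

The first row is sharp by (7), whose matrix is $\sigma$-strongly monotone and has norm at most $1$. The second is sharp by Theorem 9 with $\chi=1$.

## IV. Error Bounds and Rate Analysis

We now derive the convergence rate of ITD. The point $z=z(y,x)$ and its multiplier $\nu$ satisfy
$$b(z-y)+F(y,x)+\nabla_yg(x,z)^\top\nu=0,\qquad0\le\nu\perp-g(x,z)\ge0.\tag{9}$$
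A *working set* is any $A$ with $\{i:\nu_i>0\}\subseteq A\subseteq\{i:g_i(x,z)=0\}$. Differentiating (9) with this working set, in the direction $(\dot y,d)$, gives
$$
\begin{aligned}
(bI+W)\dot z+C^\top\dot\nu&=(bI-\nabla_yF)\dot y-\Big(\nabla_xF+\sum_i\nu_i\nabla^2_{yx}g_i\Big)d,\\
(C\dot z+\nabla_xg\,d)_A&=0,\qquad\dot\nu_{A^c}=0 .
\end{aligned}\tag{10}
$$
Here $C=\nabla_yg$ and $W=\sum_i\nu_i\nabla_{yy}^2g_i\succeq0$. Derivatives of $g$ are evaluated at $(x,z)$ and those of $F$ at $(y,x)$. For $\|z\|\le3R$, the system has a unique solution, because $C_A$ has full row rank. All choices below are assumed measurable in $x$.

**Algorithm 1** (the inner loop of [1], with arbitrary working sets).

1. Choose $y_0$ with $\|y_0\|\le R$, and set $J_0=0$.
2. For $j=0,\dots,T-1$, compute $y_{j+1}=z(y_j,x)$ and choose a working set. Define $J_{j+1}d=\dot z$ by (10), with $y=y_j$ and $\dot y=J_jd$.
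3. Return $\nabla_xf(y_T,x)+J_T^\top\nabla_yf(y_T,x)$.

A working set can be wrong only where a true slack or multiplier is small. The next lemma shows that the derivatives of those entries are then small on average. It is an integrated form of Glaeser's argument for nonnegative functions [21].

**Lemma 10.** Let $v:[0,1]\to\mathbb R^k_+$ satisfy $\operatorname{Lip}(v)+[v]_{\alpha,[0,1]}\le c$. For any measurable family of index sets $A(t)$,
$$\|(v')_A\|_{L^2}\le c\,\|v_A\|_{L^2}^{\alpha/(1+\alpha)}.$$

*Proof.* Let $0<h\le1$. For $t\in[h,1-h]$, put $r^\pm(t)=v(t\pm h)-v(t)\mp hv'(t)$. Cauchy–Schwarz gives $\|r^\pm\|_{L^2}\le h^{1+\alpha}[v]_{\alpha,[0,1]}$. Since $v(t\pm h)\ge0$,
$$h|v_i'(t)|\le v_i(t)+|r_i^+(t)|+|r_i^-(t)| .$$
The points within $h$ of an endpoint contribute at most $c\sqrt h\le ch^\alpha$ to the $L^2$ norm. With $\eta=\|v_A\|_{L^2}$, we obtain
$$\|(v')_A\|_{L^2}\le\eta/h+ch^\alpha .$$
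For $0<\eta\le1$, take $h=\eta^{1/(1+\alpha)}$. For $\eta=0$, let $h\to0$. For $\eta>1$, use the Lipschitz bound. ∎

This yields an error bound for one differentiated step, regardless of how the evaluation point was computed.

**Proposition 11.** Let Assumptions 1 and 2 hold, and let $0<\vartheta<\vartheta_*$. Along a segment with direction $d$, let $y(t)$ be measurable with $\|y(t)-y^*(t)\|\le2R$, and let $\dot y\in L^2$. For any working sets, the solution of (10) satisfies
$$\|\dot z-(y^*)'\|_{L^2}\le q\|\dot y-(y^*)'\|_{L^2}+c\|y-y^*\|_{L^2}^{\vartheta}.$$

*Proof.* Fix a $t$ at which $y^*$ and $\lambda^*$ are differentiable, and put $\varepsilon=\|y-y^*\|$. Then $\|z-y^*\|\le q\varepsilon$, and Assumption 2(a) gives $\|\nu\|+\|\lambda^*\|\le c$.

We claim that $\|\nu-\lambda^*\|\le c\varepsilon$. This is immediate if $\varepsilon>\Lambda^{-2}$. Otherwise, both multipliers are supported on $\{i:g_i^*\ge-1/\Lambda\}$. Subtracting the two KKT equations gives $\|\nabla_yg(x,y^*)^\top(\nu-\lambda^*)\|\le c\varepsilon$, and Assumption 2(a) proves the claim. Since $g_A(x,z)=0$ and $\nu_{A^c}=0$, we conclude that
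$$\|g_A^*\|+\|\lambda^*_{A^c}\|\le c\varepsilon.\tag{11}$$

Differentiate the stationarity equation of the true solution and the definition of $g^*$, and subtract the results from (10). Corresponding coefficients differ by at most $c\varepsilon$. For $u=\dot z-(y^*)'$ and $\omega=(\dot\nu-(\lambda^*)')_A$, we obtain
$$(bI+W)u+C_A^\top\omega=(bI-\nabla_yF)(\dot y-(y^*)')+r_1,\qquad C_Au=r_2,$$
where
$$\|r_1\|+\|r_2\|\le c\Delta,\qquad\Delta=\varepsilon+\|((g^*)')_A\|+\|((\lambda^*)')_{A^c}\| .$$

Decompose $u=u_0+u_1$ with $u_0\in\ker C_A$ and $u_1\perp\ker C_A$. Then $\|u_1\|\le c\Delta$. Taking the inner product of the first equation with $u_0$ and using $W\succeq0$ gives
$$b\|u_0\|\le qb\|\dot y-(y^*)'\|+c\Delta .$$
Hence $\|u\|\le q\|\dot y-(y^*)'\|+c\Delta$.

Finally, take $\alpha=\vartheta/(1-\vartheta)<\alpha_*$. By Theorem 7, Lemma 10 applies to $-g^*$ and to $\lambda^*$. Together with (11) and $\varepsilon\le2R$, it gives $\|\Delta\|_{L^2}\le c\|\varepsilon\|_{L^2}^\vartheta$. ∎

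We can now identify the worst-case rate. The lower bound combines Lemma 8 with a chain of the kind used in oracle complexity [22].

**Theorem 12.** Let $E_T=\|J_Td-(y^*)'\|_{L^2[0,1]}$ be the error of Algorithm 1 along a segment with direction $d$.

(a) Under Assumptions 1 and 2, for every $0<\vartheta<\vartheta_*$ and all $T$,
$$E_T\le c\,q^{\vartheta T}.$$

(b) Let $q\in(0,1)$, $\chi=1$ and $\vartheta>\vartheta_*$. There are $\Lambda=\Lambda(q)$ and $c>0$ with the following property. For every $T\ge1$, some linear complementarity problem with a scalar parameter satisfies both assumptions and has
$$E_T\ge c\,q^{\vartheta T},$$
starting from $y_0=0$ and for every choice of working sets.

*Proof.* (a) We have $\|y_j-y^*\|\le2Rq^j$ and $E_0\le c$. Proposition 11 gives $E_{j+1}\le qE_j+cq^{\vartheta j}$. Therefore
$$E_T\le q^TE_0+\frac{c\,q^{\vartheta T}}{q^\vartheta-q}.$$

(b) By continuity, we can choose $q_1\in(0,q)$ such that $\alpha=\frac1\pi\arccos q_1$ satisfies
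$$q_1^{\alpha/(1+\alpha)}\ge q^\vartheta .$$
Apply Lemma 8 with $q_1$. Put $\eta=q_1^{T-1}$ and $N=\lceil c_4\eta^{-1/(1+\alpha)}\rceil$. For a large enough constant $c_4$, Lemma 8(b) provides $n$ and $Q$ with
$$\max_x\|Qy^n(x)\|_\infty<\frac{\eta}{2\sqrt{2N}},\qquad\|(Qy^n)'\|_{L^2}\ge c\,\eta^{\alpha/(1+\alpha)}.\tag{12}$$

Let $e\in\mathbb R^{2N}$ have all entries equal to $(2N)^{-1/2}$, and put $\epsilon=(q-q_1)/2$. For $\omega\in\{0,1\}$, consider the following simultaneous update of $(y,u,v)\in\mathbb R^n\times\mathbb R^T\times\mathbb R^{2N}$:
$$
\begin{aligned}
y&\leftarrow\big(y-\sigma((\sigma I+q_1H_n)y+e_n(x))\big)^+,\\
u_1&\leftarrow\omega,\qquad u_{i+1}\leftarrow(q_1u_i)^+\quad(1\le i<T),\\
v&\leftarrow\big(\epsilon Qy+\epsilon(u_T-\eta/2)e\big)^+ .
\end{aligned}
$$
This is the projection step, with $b=1$, of a linear complementarity problem. By (8), the linear part inside the projection has norm at most $q_1+2\epsilon=q$. The data and the solution are bounded in terms of $q$ alone, so both assumptions hold.

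At the solution, the first block is $y^n(x)$ and $u_T^*=\omega\eta$. By (12), every entry of $v^*$ is positive if $\omega=1$, whereas $v^*=0$ if $\omega=0$. Thus
$$(v^*)'=\omega\,\epsilon\,(Qy^n)' .$$

Starting from zero, $u_T$ is still zero after $T-1$ steps in both problems. Their $v$-blocks after $T$ steps are therefore the same function of $x$. Algorithm 1 returns the derivative of that function almost everywhere, whichever working sets it uses. This follows by induction, since a Lipschitz function has zero derivative almost everywhere on its zero set.

By the triangle inequality and (12), one of the two problems satisfies
$$E_T\ge\frac\epsilon2\|(Qy^n)'\|_{L^2}\ge c\,q^{\vartheta T}.\qquad∎$$

The dimension in (b) grows with $T$, so the result is consistent with the asymptotic rate of [9] for a fixed problem and parameter.

The upper bound also controls the full gradient of (P). Let $x$ be uniform in a cube of side $\delta\le1$ contained in $X$. Applying (a) to the segments parallel to its edges gives
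$$\big(\mathbb E\|J_T-\nabla_xy^*\|_F^2\big)^{1/2}\le c\,\sqrt m\,\delta^{-1}q^{\vartheta T}.$$
If $\nabla f$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz, the chain rule gives the same bound for the error of the gradient returned by Algorithm 1. The number of inner iterations needed is thus logarithmic in $m$ and independent of $n$ and $p$.

Proposition 11 covers approximate implicit differentiation as well. Iterating (10) for $T$ steps at a fixed approximate solution with $L^2$ error $\eta$ gives a derivative error of at most $c(q^T+\eta^\vartheta)$.

## V. Conclusion

Changes of active set destroy the continuity of the implicit gradient, but they leave a definite amount of fractional smoothness. We determined this amount exactly in terms of the contraction factor and the conditioning of the constraints. For complementarity problems, it fixes the worst-case convergence factor of ITD at
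$$q^{\arccos q/(\pi+\arccos q)}.$$
As $q\to1$, each factor of $e$ in accuracy costs about $\frac{\pi}{\sqrt2}(1-q)^{-3/2}$ iterations for the derivative, compared with $(1-q)^{-1}$ for the solution. These bounds concern the average error of the implicit gradient. The outer objective remains nonsmooth, and we do not claim the $O(1/K)$ outer rate of [1] in this setting. The exact threshold for semidefinite constraints is left open.
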